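# LEAST SOLUTIONS OF Z-MATRIX COMPLEMENTARITY PROBLEMS BEYOND THE BOX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pang showed that a linear complementarity problem with a Z-matrix and upper bounds has a least solution, and gave a polynomial method for solving such problems. A least solution still exists when the box is replaced by any polytope that is a sublattice of $R^n$. We ask when it can still be computed from rational data written in binary.

For the order polytopes of a class of posets closed under induced subposets, we prove a dichotomy. Let $r$ be the smaller of the numbers of nonminimal and nonmaximal elements. If $r$ is bounded on the class, the least solution is computable in polynomial time. Otherwise computing it is NP-hard, even for symmetric Z-matrices with at most one negative eigenvalue, and so is minimizing the associated submodular quadratic. Both problems are also NP-hard on the Cartesian powers of any full-dimensional sublattice polytope other than a box.

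With $k$ constraints besides the bounds, the least solution can be found in time $2^k$ times a polynomial. Under the exponential time hypothesis, the exponent cannot be reduced to $o(k)$.

## 1. INTRODUCTION

Given $c\in R^n$, a Z-matrix $D$ and a nonempty polytope $P$, consider the problem of finding $x\in P$ such that

$$(1.1)\qquad (c+Dx)^T(x'-x)\ge 0\quad\text{for all }x'\in P .$$

We denote it by $(P,c,D)$. For symmetric $D$, its solutions are the Kuhn–Tucker points of

$$(1.2)\qquad \text{minimize } c^Tx+\tfrac12x^TDx\quad\text{subject to } x\in P .$$

Throughout,

$$(1.3)\qquad P=\{x:\ 0\le x\le b,\ Ax\le a\},\qquad b>0,$$

where each of the $k$ rows of $Ax\le a$ reads $x_i-\alpha_\ell x_j\le a_\ell$ with $\alpha_\ell>0$ and $i\ne j$. Up to translation, these are exactly the polytopes that are sublattices of $R^n$ [17]. We call $i$ the *tail* and $j$ the *head* of the row. Let $r$ be the smaller of the number of distinct heads and the number of distinct tails.

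The main example is the *order polytope* $\{x\in[0,1]^n: x_i\le x_j\text{ if }i\prec j\}$ of a poset. Its heads are the nonminimal elements and its tails are the nonmaximal ones.

The case $k=0$ is the problem $(b,c,D)$ of Pang [12]. He characterized a solution as a least element, and solved the problem through at most $n$ Z-matrix subproblems, assuming neither symmetry nor convexity. The existence of a least solution extends to all sublattices, by the method of Nishimura and Ok [11]. It is therefore natural to expect that the computation extends too. For instance, one might add seniority constraints $x_i\le x_j$ to the salary model treated in [12].

Several hardness results lie nearby. Etessami et al. [5] showed that least fixed points of isotone maps given by Boolean circuits are NP-hard to compute. Chatterjee et al. [3] studied the complexity of linear equations with min and max operators. Pardalos and Vavasis [13] proved that quadratic programming with one negative eigenvalue is NP-hard on general polyhedra. None of these results concerns a Z-matrix on a prescribed sublattice. For symmetric $D\in Z$, the objective of (1.2) is submodular and can be minimized approximately over a box [1]. Burer, Natarajan and Willemsen [2] leave open its exact minimization over a box, a case we do not address.

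We have three aims:

(i) to prove that least solutions and global minima are NP-hard to compute on order polytopes with large $r$, and on powers of any full-dimensional polytope (1.3) that is not a box;

(ii) to extend Pang's method to bounded $r$ and to small $k$, which completes the dichotomy for order polytopes;

(iii) to show that upper bounds also make the least solution hard to compute for Mangasarian's matrix class $\mathcal C$.

The boundary can be seen in a small example. If $x_i\le t$ for all $i$, where $t$ is itself a variable, the problem is polynomial. If $x_i\le t\le y_i$ for all $i$, it is NP-hard.

Section 2 collects preliminaries. Sections 3, 4 and 5 treat the three aims in order.

## 2. NOTATION AND PRELIMINARY RESULTS

We write $e$ for the vector of ones and $e_i$ for the unit vectors. The maximum $\vee$, the minimum $\wedge$, the median $\operatorname{mid}$, and $x^+=x\vee0$, $x^-=(-x)^+$ are taken componentwise. The inequality $x<y$ is strict in every component.

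A *Z-matrix* has nonpositive off-diagonal entries. It is *Minkowski* if its principal minors are positive. A symmetric Z-matrix is *nearly Stieltjes* if deleting some row and the corresponding column leaves a positive definite matrix. It then has at most one negative eigenvalue.

All data are rational, and $L$ denotes their binary size. We use the following standard facts [14], [16].

- Linear programs and systems of strict linear inequalities are solvable in polynomial time, and vertices have polynomial size.
- A feasible quadratic program that is bounded below has an optimal solution of polynomial size. Hence a positive optimal value is at least $2^{-\mathrm{poly}(L)}$.
- A rational of polynomial size can be recovered in polynomial time from an approximation with a sufficiently small error $2^{-\mathrm{poly}(L)}$.

SUBSET SUM asks whether some of the positive integers $s_1,\dots,s_m$ add up to a given integer $s_0>0$. It is NP-complete. Under the exponential time hypothesis (ETH) it has no $2^{o(m)}\mathrm{poly}(L)$ algorithm, by the sparsification lemma [9] and the usual reduction from 3-SAT.

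**Proposition 2.1.** *If $D\in Z$, then $(P,c,D)$ has a least solution $\bar x$, and $\bar x$ has polynomial size.*

*Proof:* Let $p,p'$ be the projections onto $P$ of points $z\le z'$, and put $d=(p-p')^+$. Testing the two projections against $p\wedge p'$ and $p\vee p'$ gives $-\|d\|^2\ge(z'-z)^Td\ge0$. So the projection $\Pi_P$ is isotone.

The solutions are the fixed points of $x\mapsto\Pi_P(x-\gamma(c+Dx))$, which is isotone for small $\gamma>0$. Tarski's theorem gives $\bar x$. Fixing the tight Kuhn–Tucker inequalities at $\bar x$ gives a polyhedron of solutions and multipliers. Only points with $x=\bar x$ minimize $e^Tx$ on it, which bounds the size. □

## 3. A LOWER BOUND FOR LEAST SOLUTIONS

The construction lets many coordinates rise together along a segment of $P$, while their small deviations from the segment carry out a computation. Using a common drift to correct signs is the idea of Smale's embedding [15]. We first describe the geometry that is needed.

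**Definition.** A *track of width $w$* in $P$ consists of vectors $p$ and $d\ge0$, a number $\eta_0>0$, disjoint index sets $I^+,I^-$ of size $w$, and a *partner* $j(i)\notin I=I^+\cup I^-$ for each $i\in I$. We require $d_i,d_{j(i)}>0$ for $i\in I$. Put $t_i(x)=(x_i-p_i)/d_i$ whenever $d_i>0$, and

$$C=\{\xi\in R^I:\ \xi_{I^+}\ge0,\ \xi_{I^-}\le0\}.$$

We further require:

(T1) On $P$, $t_i\ge t_{j(i)}$ for $i\in I^+$, and $t_i\le t_{j(i)}$ for $i\in I^-$.

(T2) $p+\tau d+\sum_{i\in I}\xi_id_ie_i\in P$ whenever $0\le\tau\le1$, $\xi\in C$ and $\|\xi\|_\infty\le\eta_0$.

We fix one partner $o$ and write $\tau(x)=t_o(x)$. A track can be narrowed by discarding indices from $I$.

**Lemma 3.1.** *A track of width $w$ can be found in polynomial time in*

*(i) any order polytope with $r\ge7w$, with $d=\frac34e$ and $\frac1{16}e\le p\le\frac18e$;*

*(ii) $Q^{2w}$, where $Q$ is a fixed full-dimensional polytope (1.3) that is not a box.*

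*Proof:* (i) We partition the poset into blocks, numbered compatibly with the order. We arrange that each element of $I^+$ is maximal in its block and has a partner below it in that block, and dually for $I^-$.

This suffices. Let $p$ be constant on blocks and increase by $1/(16n)$ from one block to the next, starting at $1/16$. Then (T1) and (T2) hold with $\eta_0=1/(32n)$.

Suppose first that at least $4w$ elements are neither minimal nor maximal. Cut a linear extension into two parts, each containing at least $2w$ of them. In the lower part, $w$ of them have heights of the same parity. Take these as $I^+$, and merge heights $h-1$ and $h$ into one block for every $h$ of that parity. Each chosen element has a partner one level below it. Treat the upper part dually to obtain $I^-$.

Otherwise, use a single block. Choose $3w$ maximal elements that are not minimal and $3w$ minimal elements that are not maximal, and give each a comparable partner. Let $I^+$ consist of the $w$ chosen maximal elements that serve least often as partners. Together they serve at most $w$ minimal elements. Discard those, and discard the partners of $I^+$. At least $w$ minimal elements remain for $I^-$.

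(ii) Some row $x_i-\alpha x_j\le a_\ell$ defines a facet of $Q$. In each factor, take $p$ in the relative interior of that facet, and let $d$ be a small positive multiple of $\alpha e_i+e_j$. In $w$ factors put $j$ in $I^+$ with partner $i$. In the others put $i$ in $I^-$ with partner $j$. □

A *network* with $N$ gates is a list of affine functions $g_i(\tau,u_1,v_1,\dots,u_{i-1},v_{i-1})$. Its *run* at $\tau\in R$ is given by $u_i=g_i^+$ and $v_i=g_i^-$. The next lemma combines a quadratic simulation of scaled gates, in the spirit of Fearnley et al. [6], with Gremban's doubling of a diagonally dominant matrix [8].

**Lemma 3.2.** *Given a network and $\omega\in\{u_N,v_N\}$, one can construct in polynomial time a quadratic $E(\tau,\xi)$ such that, with $C=R_+^{2N}\times R_-^{2N}$:*

*(a) the Hessian of $E$ in $\xi$ is a Z-matrix with positive row sums;*

*(b) $\varphi(\tau)=\min_{\xi\in C}E(\tau,\xi)$ is nonnegative, and vanishes exactly when $\omega=0$ in the run at $\tau$.*

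*Proof:* Rescale gate $i$ by $\theta^i$ for a small $\theta>0$. We may then assume that every coefficient of a $u_j$ or $v_j$ in a $g_i$ has absolute value at most $1/(6N)$. For $y=(u,v)\ge0$, put

$$E_0=\omega+\sum_i\big[(u_i-v_i-g_i)^2+2u_iv_i\big]=\omega+\|y\|^2+\sum_i\big[g_i^2-2g_i(u_i-v_i)\big].$$

By the first expression, $E_0\ge0$, with equality exactly when $y$ is the run and $\omega=0$.

Write $E_0=\frac12y^THy+q(\tau)^Ty+q_0(\tau)$. By the second expression, $H/2$ differs from the identity by a matrix with absolute row sums at most $\frac1{18}+\frac23<1$. So $H$ is strictly diagonally dominant.

Let $H_1$ consist of the positive off-diagonal entries of $H$, and let $H_0=H-H_1$. For $\xi=(y,y')$ define

$$E=\tfrac14\big(y^TH_0y+y'^TH_0y'\big)-\tfrac12y^TH_1y'+\tfrac12q(\tau)^T(y-y')+q_0(\tau).$$

Then (a) holds, so $E$ is strongly convex in $\xi$. Both $E$ and $C$ are invariant under $(y,y')\mapsto(-y',-y)$. The unique minimizer therefore has $y'=-y$, and there $E=E_0$. □

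**Lemma 3.3.** *Suppose we are given a track with cone $C$, a quadratic $E$ satisfying (a), a number $\gamma$ for which $E+\gamma\tau^2$ is convex, and $\kappa>0$. Let $\varphi(\tau)=\min_CE$. One can construct in polynomial time a quadratic $f$ with nearly Stieltjes Hessian such that*

*(i) $f(x)+\gamma\tau(x)^2$ is convex;*

*(ii) $f(x)\ge\varphi(\tau(x))-\kappa$ on $P$;*

*(iii) for each $\tau\in[0,1]$, some $x\in P$ has $\tau(x)=\tau$ and $f(x)=\varphi(\tau)$.*

*Proof:* Put $\xi_i(x)=(t_i(x)-\tau(x))/\eta$ and

$$f(x)=E(\tau(x),\xi(x))+K\sum_{j\notin I}\big(x_j-p_j-d_j\tau(x)\big)^2 .$$

Property (i) holds for all $\eta,K>0$.

Let $H$ now denote the Hessian of $E$ in $\xi$. With $x_o$ held fixed, the Hessian of $f$ is the direct sum of a diagonal scaling of $H$ and a positive diagonal matrix. It is thus a positive definite Z-matrix. The other off-diagonal entries are $-2Kd_j/d_o\le0$ for $j\notin I$, and

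$$\frac{\partial^2f}{\partial x_i\partial x_o}=\frac1{\eta d_id_o}\Big(\frac{\partial^2E}{\partial\xi_i\partial\tau}-\frac{(He)_i}{\eta}\Big),\qquad i\in I .$$

These are negative for small $\eta$.

By strong convexity, the minimizers $\xi(\tau)$ for $0\le\tau\le1$ have norm at most $2^{\mathrm{poly}(L)}$. Take $\eta$ so small that also $\eta\|\xi(\tau)\|_\infty\le\eta_0$. Then (T2) gives (iii).

For $x\in P$, let $\Delta=\max_{j\notin I}|x_j-p_j-d_j\tau(x)|$. By (T1), a component $\xi_i(x)$ of the wrong sign has absolute value at most $\Delta/(\eta d_{j(i)})$. Since $P$ is bounded, setting these components to zero changes $E$ by at most $\Lambda\Delta$, for a computable $\Lambda$ independent of $K$. Hence

$$f\ge\varphi-\Lambda\Delta+K\Delta^2\ge\varphi-\Lambda^2/(4K).$$

Choosing $K\ge\Lambda^2/(4\kappa)$ gives (ii). All these numbers have polynomial size. □

**Theorem 3.4.** *Given $P$, a track of width $6m+5$, and an instance of SUBSET SUM with $m$ items, one can construct in polynomial time:*

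*(i) $c$ and a nearly Stieltjes $D$ such that $\tau(\bar x)<\frac18$ if the instance is solvable, and $\tau(\bar x)>\frac{15}{16}$ otherwise;*

*(ii) a quadratic $f$ with nearly Stieltjes Hessian such that $\min_Pf\le0$ exactly when the instance is solvable.*

*Proof:* For $i=1,\dots,m$ define

$$B_i=2^{m+3}\tau-\sum_{j<i}2^{m-j}z_j-2^{m-i}+1,\qquad z_i=B_i^+-(B_i-1)^+ .$$

Always $z\in[0,1]^m$. If $2^{m+3}\tau$ is an integer in $[0,2^m)$, we call $\tau$ a *grid point*, and $z$ is then the binary expansion of that integer. Put

$$\mathrm{err}=\Big|\sum_is_iz_i-s_0\Big|+\sum_is_i\big(z_i-(2z_i-1)^+\big).$$

The last bracket is the distance from $z_i$ to $\{0,1\}$. If the instance is unsolvable, rounding $z$ shows that $\mathrm{err}\ge1$ for all real $\tau$. If it is solvable, $\mathrm{err}=0$ at a grid point $\tau^*\in(0,\frac18)$. In both cases $\mathrm{err}\ge1$ at $\tau=0$. Adding the final gate $g_N=\frac12-\mathrm{err}$ gives a network with $N=3m+2$ gates.

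(i) Apply Lemma 3.2 with $\omega=u_N$. Choose $\gamma\ge1$ with $E+\gamma\tau^2$ convex. Choose $\delta\in(0,\frac14]$ of polynomial size, at most every positive value of $\varphi$ at a grid point.

Introduce two more variables $\xi_0\ge0$ and $\xi_0'\le0$, and add the convex term $2\gamma(\tau-\xi_0)^2+\xi_0'^2$ to $E$. This preserves (a) and changes the value function to $\varphi(\tau)+2\gamma(\tau^-)^2$. Apply Lemma 3.3 with $\kappa=\delta^2/(16\gamma)$, and let $c+Dx$ be the gradient of

$$F(x)=f(x)-\delta\tau(x).$$

Suppose the instance is solvable. At points of $P$ with $\tau(x)=\tau^*$ we have $F\ge\delta-\kappa-\delta/8>0$. At some point with $\tau(x)=0$ we have $F=0$. A minimizer of $F$ on $\{x\in P:\tau(x)\le\tau^*\}$ therefore has $\tau(x)<\tau^*$. It is a local minimizer on $P$, hence a solution, and so $\tau(\bar x)<\frac18$.

Suppose the instance is unsolvable, so that $\varphi\equiv0$. Let $x$ be a solution with $t=\tau(x)\le\frac{15}{16}$. The function $F+\gamma(\tau-t)^2$ is convex and has the same gradient as $F$ at $x$, so $x$ minimizes it on $P$.

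Put $h=\delta/(4\gamma)\le\frac1{16}$, and compare $x$ with the point supplied by Lemma 3.3(iii) at $\tau=t^++h$. This gives

$$2\gamma(t^-)^2-\kappa\ \le\ -\delta(t^-+h)+\gamma(t^-+h)^2\ \le\ -\delta h+2\gamma(t^-)^2+2\gamma h^2 .$$

Hence $\kappa\ge\delta^2/(8\gamma)$, a contradiction.

(ii) Apply Lemma 3.2 with $\omega=v_N$. If the instance is solvable, $\varphi(\tau^*)=0$. If not, the minimum of $\varphi$ on the interval $\tau(P)$ is the positive optimal value of a quadratic program. It is therefore at least a number $\delta>0$ of polynomial size, known in advance. Apply Lemma 3.3 with $\kappa=\delta/2$. □

**Corollary 3.5.** *Let $P$ range over either*

*(i) the order polytopes of a class of posets that is closed under induced subposets and has unbounded $r$; or*

*(ii) the powers of a fixed full-dimensional polytope (1.3) that is not a box.*

*Then computing $\bar x$ and solving (1.2) are NP-hard for nearly Stieltjes $D$. Under ETH, neither can be done in time $2^{o(n)}\mathrm{poly}(L)$. In case (i), it is NP-hard even to distinguish $\bar x_o<\frac14$ from $\bar x_o>\frac34$.*

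*Proof:* By Lemma 3.1 and Theorem 3.4, it remains only to construct, in case (i), posets of the class with $r\ge M$ and $O(M)$ elements.

The class contains posets with arbitrarily long sequences of quadruples $(u_i'\prec u_i,\ v_i\prec v_i')$ in which the $u_i$ are distinct and the $v_i$ are distinct. Colour each pair $i<j$ by the equalities and order relations among its eight entries. By Ramsey's theorem, one fixed colour has arbitrarily long homogeneous subsequences.

That colour determines the poset induced on $M$ such quadruples. This poset belongs to the class, has at most $4M$ elements and $r\ge M$, and can be written down in polynomial time. □

For powers of the triangle $\{0\le x_1\le x_2\le1\}$ we have $k=n/2$. Thus ETH also excludes time $2^{o(k)}\mathrm{poly}(L)$.

## 4. AN ALGORITHM FOR PROBLEMS WITH FEW HEADS OR FEW TAILS

The following theorem matches the dependence on $k$ just obtained. Together with Corollary 3.5, it also gives the dichotomy for order polytopes. Symmetry is not assumed.

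**Theorem 4.1.** *For $D\in Z$, the least solution of $(P,c,D)$ can be computed in time $2^k\mathrm{poly}(L)$. For each fixed $r$, it can be computed in polynomial time.*

We shall penalize $Ax\le a$, which leads to piecewise linear problems on a box. A *system* consists of $b>0$ and a map $G:R^n\to R^n$ with rows

$$G_j(x)=g_j(x)+\sum_{\ell\in\Gamma_j}h_\ell(x)^+ .$$

Here the $\Gamma_j$ are disjoint subsets of $\{1,\dots,k\}$, and the *switches* $h_\ell$ are affine. Each $g_j$ is an affine function minus a sum of positive parts of affine functions. Both $g_j$ and the switches of row $j$ are nondecreasing in every $x_i$ with $i\ne j$.

A switch is *on* where it is positive. The *order* of the system is the number of rows having switches, and we number those rows last. To *freeze* row $j$ at a set $\sigma$ is to replace it by the concave function

$$G_j^\sigma=g_j+\sum_{\ell\in\sigma\cap\Gamma_j}h_\ell\ \le\ G_j .$$

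The *solutions* of the system are the fixed points of $\Phi(x)=\operatorname{mid}(0,x+\gamma G(x),b)$, which is isotone for small $\gamma>0$. Define

$$S=\{x\in[0,b]:\Phi(x)\le x\}=\{x\in[0,b]:\ x_j<b_j\Rightarrow G_j(x)\le0\},$$

$$U=\{x\in R^n:\Phi(x)>x\}=\{x<b:\ x_j\ge0\Rightarrow G_j(x)>0\}.$$

The set $S$ is the analogue of Pang's meet semi-sublattice. It is compact, is closed under $\wedge$, and contains $b$. For $y\in U$, let $[y]$ be the least element of $S$ above $y$.

The set $U$ is open and closed under $\vee$. It is the union of the *pieces*

$$U(I,\sigma)=\{x<b:\ x_j<0\ (j\notin I),\ \ G^\sigma_j(x)>0\ (j\in I)\},$$

each of which is open, convex and closed under $\vee$.

**Lemma 4.2.** *The map $y\mapsto[y]$ is constant on connected subsets of $U$. Each $[y]$ is a solution, and is the limit of an increasing polygonal path in $U$ starting at $y$.*

*Proof:* If $y\in U$, $s\in S$ and $y\le s$, then $y<\Phi(y)\le\Phi(s)\le s$. So $\{y\in U:y\le s\}$ is both open and closed in $U$, which proves the first claim.

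Now iterate

$$(4.1)\qquad y\ \mapsto\ y'=\tfrac12(y+\Phi(y)).$$

A point $x$ between $y$ and $y'$ satisfies $\Phi(x)\ge\Phi(y)>y'\ge x$, so the path stays in $U$. It is bounded by $[y]$ and converges to a fixed point, which must be $[y]$. □

Let $H_\rho$ be the largest cardinality of a chain in $\{[y]:y\in U\}$, over all systems of order at most $\rho$. Call $w\in[0,b]$ *$j$-balanced* if $\Phi_i(w)=w_i$ for all $i\ne j$, and $w$ is a limit of points $x\le w$ with $\Phi_i(x)>x_i$ for all $i\ne j$.

The main observation is that a switch which changes often produces a long chain in a system of smaller order.

**Lemma 4.3.** *(i) In a system of order at most $\rho$, where $\rho\ge1$, the set of switches of row $j$ that are on changes at most $2kH_{\rho-1}$ times along a nondecreasing sequence of $j$-balanced points.*

*(ii) $(2k+2)H_\rho\le\big((2k+2)(n+1)\big)^{2^\rho}$.*

*Proof:* (i) Fix $\ell\in\Gamma_j$ and replace row $j$ by the affine function $h_\ell$. The new system has order at most $\rho-1$, and we work in it. A $j$-balanced point where $h_\ell$ is off lies in $S$. One where $h_\ell$ is on is a limit from below of points of $U$.

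Suppose $w^1\le s^1\le w^2\le\dots\le w^M$ is a subsequence with $h_\ell$ on at the $w^i$ and off at the $s^i$. Choose $x^i\in U$ with $x^i\le w^i$, so close to $w^i$ that $x^i\not\le s^{i-1}$ for $i>1$. Put $y^i=x^1\vee\dots\vee x^i$.

Then $[y^i]\le s^i$ and $[y^{i+1}]\not\le s^i$. So the $[y^i]$ form a chain of $M$ points, and $M\le H_{\rho-1}$. Each switch therefore changes at most $2H_{\rho-1}$ times.

(ii) Consider an increasing chain of $M$ distinct points $[y^i]$. Taking joins, we may assume $y^1\le\dots\le y^M$. Note that $y^{i+1}\not\le[y^i]$.

If there are no switches, $y^i$ lies in the piece with $I=\{j:y^i_j\ge0\}$. These sets are nested, and they are distinct by Lemma 4.2. So $H_0\le n+1$.

Otherwise, let row $j$ have switches. Freezing it lowers the order and enlarges $S$. Consequently:

$(*)$ A nondecreasing subsequence of points $x^i$ with $y^i\le x^i\le[y^i]$, all lying in the set $U$ of one frozen system, has at most $H_{\rho-1}$ terms.

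By $(*)$, at most $H_{\rho-1}$ of the $y^i$ have $y^i_j<0$. To the others apply (4.1) with coordinate $j$ held fixed. The limits $w^i$ are $j$-balanced and nondecreasing. They satisfy $w^i\le[y^i]$ and $G_j(w^i)\ge G_j(y^i)>0$.

By (i), they fall into at most $2kH_{\rho-1}+1$ stretches with a constant set $\sigma$ of switches on in row $j$. Within a stretch, $G^\sigma_j(w^i)>0$. So $(*)$ applies to the iterates reached after a common, sufficiently large number of steps. Thus

$$H_\rho\le H_{\rho-1}+(2kH_{\rho-1}+1)H_{\rho-1}\le(2k+2)H_{\rho-1}^2,$$

and (ii) follows by induction. □

The next algorithm is a strategy improvement method in the manner of Gawlitza and Seidl [7]. For affine $G$ it is essentially Pang's outer cycle.

**Algorithm I:** Computation of $[y]$ for $y\in U$.

*Step 0.* Let $I=\{j:y_j\ge0\}$, and let $\sigma$ be the set of switches on at $y$.

*Step 1.* Compute $z=\sup U(I,\sigma)$ by maximizing $e^Tx$ over the closure of this piece. This is a linear program.

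*Step 2.* If no $j$ has $z_j<b_j$ and $G_j(z)>0$, return $z$. Otherwise take the least such $j$ and add it to $I$. Replace $\sigma\cap\Gamma_j$ by the switches of row $j$ that are on at $z$, and go to Step 1.

**Proposition 4.4.** *For a system of order $\rho$, Algorithm I returns $[y]$. The number of linear programs it solves is at most*

$$\min\big\{(n+1)2^k,\ \big((2k+2)(n+1)\big)^{2^\rho}\big\}.$$

*Proof:* Raising $x_j$ cannot violate any row other than $j$. Hence in Step 1,

$$(4.2)\qquad z_j=0\ \ (j\notin I),\qquad z_j=b_j\ \text{ or }\ G_j^\sigma(z)=0\ \ (j\in I).$$

In particular $z\ge0$ initially.

After Step 2, the points of the old piece near $z$ lie in the new piece, where their $j$th coordinate can be raised beyond $z_j$. So consecutive pieces intersect, $z$ increases, and no piece recurs. Lemma 4.2 gives $y\le z\le[y]$ throughout. At termination $z\in S$, so $z=[y]$. Since $I$ only grows, the first bound follows.

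Let $T_\nu$ be the length of the longest run of updates that use only rows without switches and the first $\nu$ rows with switches. By (4.2), $T_0\le n$.

Let $j$ be the $\nu$th row with switches, and consider such a run. Replace each row $i>j$ by $G_i^\sigma$ if $i\in I$, and by the constant $-1$ otherwise. This system has order $\nu$ and does not change during the run. Whenever $j$ is chosen, $z$ is $j$-balanced for it, by (4.2) and the least-index rule.

Again by (4.2), the sets of switches on in row $j$ differ at consecutive choices of $j$. Lemma 4.3(i) now gives

$$T_\nu+1\le(2kH_{\nu-1}+2)(T_{\nu-1}+1).$$

The second bound follows from Lemma 4.3(ii). □

Algorithm I will handle few heads. For few tails we must reflect the problem and find $\sup U$ instead. Call $y\in U$ a *top point* if $[y]=\sup U$. One exists, namely the join of one point from each nonempty piece.

**Proposition 4.5.** *For systems of fixed order $\rho$, a top point can be found in polynomial time.*

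*Proof:* We use induction on $\rho$.

*Order zero.* We maintain a set $I$, initially $\{1,\dots,n\}$, such that every $x\in U$ has $x_j<0$ for $j\notin I$. Let

$$\Omega=\{x<b:\ x_j>0\ (j\in I),\ x_j<0\ (j\notin I)\}.$$

Suppose $\Omega$ meets the piece $U(I,\emptyset)$ in a point $y$. For every $x\in U$, the point $x\vee y$ lies in that piece, so $x\le[y]$. Thus $y$ is a top point.

Otherwise, for $j\in I$ in increasing order, compute

$$\tau_j=\inf\{x_j:\ x\in\Omega,\ \ x_i<\tau_i\ (i\in I,\ i<j),\ \ G_i(x)>0\ (i\in I,\ i>j)\},$$

with $\tau_j=b_j$ if the set is empty. No point of this set has $G_j>0$. For the first $j$ this is our assumption, and afterwards it follows from the definition of the preceding $\tau_i$.

We claim, by induction on $j$, that $x_j<\tau_j$ on $U$. If $x\in U$ had $x_j>\tau_j$, choose $x'$ in the displayed set with $x_j'<x_j$. Then $x\vee x'$ would lie in that set and have $G_j>0$. So $x_j\le\tau_j$ on $U$, and the inequality is strict because $U$ is open.

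By the definition of the last $\tau_j$, no point of $\Omega$ has $x_i<\tau_i$ for all $i\in I$. Hence some $\tau_i=0$. We remove this $i$ from $I$ and repeat. The $\tau_i$ occur only on right-hand sides of later linear programs, so their sizes remain polynomial.

*Positive order.* Let row $j$ have switches. For $0<\tau<b_j$ put

$$W(\tau)=\sup\{x:\ x_j=\tau,\ \Phi_i(x)>x_i\ (i\ne j)\}.$$

This set is nonempty, bounded above and closed under $\vee$, so $W(\tau)$ is a limit of its points. We first determine where each switch $\ell\in\Gamma_j$ is on along $W$.

Replace row $j$ by $h_\ell$, and use primes for the resulting system of smaller order. Then $h_\ell(W(\tau))>0$ exactly when some $x\in U'$ has $x_j=\tau$.

Let $z(\tau)$ be the greatest of the points $[x]'$ with $x\in U'$ and $x_j<\tau$. To compute it, lower $b_j$ to $\tau$ and find a top point $y$ by induction. Then restore $b_j$ and apply Algorithm I to $y$. The result dominates $U'\cap\{x_j<\tau\}$ by Lemma 4.2, so it is $z(\tau)$.

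Now $U'$ meets $\{x_j=\tau\}$ exactly when $z(\tau)_j>\tau$. One direction follows because $U'$ is open and $[\cdot]'$ is locally constant. The other follows from the path in Lemma 4.2.

The function $z$ is nondecreasing and takes at most $H_{\rho-1}$ values. It can jump only at the infimum of $x_j$ over a piece, which is a rational of polynomial size. Bisection therefore finds all its jumps in polynomial time. This determines $\{\tau:h_\ell(W(\tau))>0\}$ as a union of at most $H_{\rho-1}$ intervals.

We can thus list the polynomially many sets $\sigma\subseteq\Gamma_j$ that occur as the set of switches on at some $W(\tau)$. For each of them, freeze row $j$ and find a top point by induction. Let $y\in U$ be the join of these points. Since freezing enlarges $S$, the point $[y]$ dominates the set $U$ of each listed frozen system.

Finally, let $x\in U$. If $x_j<0$, then $x$ lies in all those sets. If $x_j>0$, then $x\le W(x_j)$, and some listed $\sigma$ has

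$$G_j^\sigma(W(x_j))=G_j(W(x_j))\ge G_j(x)>0 .$$

So $W(x_j)$ lies in the closure of one of those sets. In both cases $x\le[y]$, and the case $x_j=0$ follows by openness. Hence $y$ is a top point.

The recursion has fixed depth, and each level makes polynomially many calls of polynomial size. □

*Proof of Theorem 4.1:* Put

$$G(x)=-c-\varepsilon e-Dx-KA^T(Ax-a)^+ .$$

This is a system whose switches lie in the rows of the heads. The reflected map $x\mapsto-G(b-x)$ is a system whose switches lie in the rows of the tails.

Fix an accuracy $\delta$ sufficient to recover $\bar x$. We choose first $\varepsilon$ small and then $K$ large, both of polynomial size, so that the following two claims hold.

*Claim 1. Every solution $x^\circ$ of $G$ satisfies $x^\circ\ge\bar x-\delta e$.*

Let $\lambda^\circ=K(Ax^\circ-a)^+$. Testing $x^\circ$ against any $p\in P$ gives

$$K\|(Ax^\circ-a)^+\|^2\le(c+\varepsilon e+Dx^\circ)^T(p-x^\circ).$$

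The right side is bounded independently of $K$, so $Ax^\circ\le a+\varepsilon e$ for large $K$. With $F=c+\theta e+Dx+A^T\lambda$, the triple $(x,\lambda,\theta)=(x^\circ,\lambda^\circ,\varepsilon)$ therefore satisfies

$$0\le x\le b,\qquad \lambda\ge0,\qquad\theta\ge0,\qquad Ax\le a+\theta e,$$

and, for all $\ell$ and $j$,

$$(\lambda_\ell=0\text{ or }(Ax)_\ell\ge a_\ell),\quad (x_j=b_j\text{ or }F_j\ge0),\quad (x_j=0\text{ or }F_j\le0).$$

Fix alternatives that hold at this triple. They define a pointed polyhedron whose coefficients involve neither $\varepsilon$ nor $K$. Its points with $\theta=0$ give solutions of $(P,c,D)$. Each vertex has $\theta=0$ or $\theta\ge\theta_0=2^{-\mathrm{poly}(L)}$, and its rays have zero $x$-component.

In a representation of our triple by vertices and rays, the vertices with $\theta>0$ have total weight at most $\varepsilon/\theta_0$. For $\varepsilon<\theta_0$, the point $x^\circ$ is thus within $\varepsilon\|b\|_\infty/\theta_0$ of a solution of $(P,c,D)$. This proves the claim.

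*Claim 2. Some $s\in[0,b]$ with $s\le\bar x+\delta e$ has $G_j(s)<0$ whenever $s_j<b_j$.*

Let $A_T$ consist of the rows tight at $\bar x$, and let $\lambda\ge0$ be their Kuhn–Tucker multipliers. On the cone of feasible directions of the box at $\bar x$,

$$q(u)=(c+D\bar x)^Tu+\tfrac12\|(A_Tu)^+\|^2\ \ge\ -\lambda^TA_Tu+\tfrac12\|(A_Tu)^+\|^2\ \ge\ -\tfrac12\|\lambda\|^2 .$$

So $q$ has a minimizer $u$ of polynomial size on this cone. For large $K$, the point $s=\bar x+u/K$ lies in the box, is within $\delta$ of $\bar x$, and leaves the other rows slack. Moreover,

$$-G(s)=\nabla q(u)+\varepsilon e+Du/K>\nabla q(u).$$

If $s_j<b_j$, then $u_j$ can be increased within the cone, so $\nabla q(u)_j\ge0$. This proves the claim.

By the two claims, any solution $x^\circ\le s$ of $G$ is within $\delta$ of $\bar x$ and so determines it. Since $s\in S$, one such solution is $[-e]$. Proposition 4.4 then gives the bound $2^k\mathrm{poly}(L)$, and polynomial time when the number of heads is fixed.

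If the number of tails is fixed, compute $z=\sup U$ for the reflected system by Propositions 4.5 and 4.4. By Claim 2, $b-s-\theta e$ lies in that set $U$ for all small $\theta>0$. Hence $x^\circ=b-z$ is a solution of $G$ with $x^\circ\le s$. □

**Remark 1.** The degree of the polynomial grows at least exponentially with $r$ in this proof. We do not know whether time $2^{O(r)}\mathrm{poly}(L)$ is possible.

**Remark 2.** For general polytopes (1.3), the lower bound needs a wide track. We have derived one from large $r$ alone only for order polytopes.

## 5. UPPER BOUNDS AND THE CLASS $\mathcal C$

Pang's second least-element characterization uses Mangasarian's class $\mathcal C$ [10]. This class contains every $D$ with $DX=Y$, where $X$ is Minkowski and $Y\in Z$. Write $x\preceq x'$ when $X^{-1}x\le X^{-1}x'$.

Without upper bounds, a feasible complementarity problem with such a matrix has a $\preceq$-least solution, and one linear program finds it [4]. With upper bounds and $X$ the identity, we have Pang's problem. When the two features are combined, the least solution still exists but becomes hard to compute.

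**Theorem 5.1.** *For such $D$, the box problem $(b,c,D)$ has a $\preceq$-least solution. Computing it is NP-hard, even when $X$ and $Y$ are given.*

*Proof:* The vector $x=Xv$ is a solution exactly when $v$ is a fixed point of

$$v\mapsto v-\gamma\operatorname{mid}(Xv-b,\ Yv+c,\ Xv).$$

For small $\gamma>0$ this map is isotone and sends $[0,X^{-1}b]$ into itself. That interval contains all fixed points, because $X^{-1}\ge0$. Tarski's theorem gives the least one.

For hardness, start from a problem $(P,\hat c,\hat D)$ with $\hat D\in Z$ on a product of triangles $\{0\le p_i\le q_i\le1\}$. Write $(p,q)-\gamma(\hat c+\hat D(p,q))=(z,z')$. For small $\gamma$, this is an affine function with nonnegative coefficient matrix. Put $\mu=(z+z')/2$. The equation $(p,q)=\Pi_P(z,z')$ reads

$$p=\operatorname{mid}(0,\ z\wedge\mu,\ e),\qquad q=\operatorname{mid}(0,\ z'\vee\mu,\ e).$$

Choose $B>\|z-z'\|_\infty$ throughout the unit cube. With $v=(p,q,p',q')$, the equation is equivalent to

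$$p=\operatorname{mid}(0,p',e),\qquad q=\operatorname{mid}(0,q',e),$$

$$p'=\operatorname{mid}(z-Be,\mu,z),\qquad q'=\operatorname{mid}(z',\mu,z'+Be).$$

This has the form $v=\operatorname{mid}(\alpha(v),\beta(v),\alpha(v)+b)$, where $b>0$ and $\alpha,\beta$ are affine with nonnegative coefficient matrices.

Let $X$ and $Y$ be the linear parts of $v-\alpha(v)$ and $v-\beta(v)$. Both are Z-matrices, and $X$ is unit triangular, hence Minkowski. The substitution $x=v-\alpha(v)$ turns the equation into $(b,c,D)$ with

$$D=YX^{-1},\qquad c=D\alpha(0)-\beta(0).$$

It also turns the usual order on $v$ into $\preceq$. The $\preceq$-least solution therefore yields the least solution of $(P,\hat c,\hat D)$, and Corollary 3.5 applies. □

**Remark 3.** The reductions in this paper use numbers of polynomial binary length. They do not establish strong NP-hardness, nor hardness of finding an arbitrary solution.

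## BIBLIOGRAPHY

[1] F. Bach, "Submodular functions: from discrete to continuous domains," *Math. Programming* 175 (2019), 419–459.

[2] S. Burer, K. Natarajan and R. Willemsen, "On the semidefinite representability of continuous quadratic submodular minimization with applications to pricing and moment problems," arXiv:2504.03996, revised 2026.

[3] K. Chatterjee, R. Luo, R. Saona and J. Svoboda, "Linear equations with min and max operators: computational complexity," arXiv:2412.12228.

[4] R.W. Cottle and J.S. Pang, "On solving linear complementarity problems as linear programs," *Math. Programming Study* 7 (1978), 88–107.

[5] K. Etessami, C. Papadimitriou, A. Rubinstein and M. Yannakakis, "Tarski's theorem, supermodular games, and the complexity of equilibria," *Proc. ITCS*, 2020.

[6] J. Fearnley, P.W. Goldberg, A. Hollender and R. Savani, "The complexity of computing KKT solutions of quadratic programs," *Proc. STOC*, 2024.

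[7] T. Gawlitza and H. Seidl, "Precise relational invariants through strategy iteration," *Proc. CSL*, 2007.

[8] K.D. Gremban, "Combinatorial preconditioners for sparse, symmetric, diagonally dominant linear systems," Ph.D. dissertation, Carnegie Mellon University, 1996.

[9] R. Impagliazzo, R. Paturi and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. System Sci.* 63 (2001), 512–530.

[10] O.L. Mangasarian, "Linear complementarity problems solvable by a single linear program," *Math. Programming* 10 (1976), 263–270.

[11] H. Nishimura and E.A. Ok, "Solvability of variational inequalities on Hilbert lattices," *Math. Oper. Res.* 37 (2012), 608–625.

[12] J.S. Pang, "On a class of least-element complementarity problems," Tech. Report SOL 76-10, Stanford University, June 1976.

[13] P.M. Pardalos and S.A. Vavasis, "Quadratic programming with one negative eigenvalue is NP-hard," *J. Global Optim.* 1 (1991), 15–22.

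[14] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

[15] S. Smale, "On the differential equations of species in competition," *J. Math. Biol.* 3 (1976), 5–7.

[16] S.A. Vavasis, "Quadratic programming is in NP," *Inform. Process. Lett.* 36 (1990), 73–77.

[17] A.F. Veinott, Jr., "Representation of general and polyhedral subsemilattices and sublattices of product spaces," *Linear Algebra Appl.* 114/115 (1989), 681–704.
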